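# TCUP: A Two-Clock Uniform Pricing Scheme and the Limit of γ-Truthfulness for Crowd Sensing with Ample Workers

Claude

*Autonomous unpublished manuscript*

***Abstract*—The DPDA auction of Jin, Li, Guo and Yang charges all winning requestors one differentially private price, and it is truthful only up to an additive slack $\gamma$. We ask whether this slack comes from privacy or from the uniform price, and how small it can be. We study markets with $n$ single-task requestors, values in $[0,1]$ and ample zero-cost workers, in which everyone who bids at least the price is served. For large $n$, every such auction whose expected revenue is always within $n/40$ of the best uniform price has $\gamma\ge\exp(-O(\ln^2n))$, even without privacy. Conversely, for each fixed $\eta>0$ and large $n$, we construct an $n^{-1/2}$-differentially private auction that loses at most $\eta n$ and has $\gamma\le\exp(-\Omega((\ln n/\ln\ln n)^2))$. Finally, a purely private auction of this kind with $\gamma=0$ loses at least $n/e$ in the worst case, which is no better than ignoring the bids.**

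## I. Introduction

In mobile crowd sensing, a platform buys sensing effort from workers and sells it to task requestors. The prices it announces depend on the bids and may reveal them. To prevent this, Jin, Li, Guo and Yang [1] proposed DPDA, which draws one price for each side of the market from the exponential mechanism.

DPDA is $\gamma$-truthful, meaning that a lie gains at most $\gamma$ in expectation. Its bound on $\gamma$ is proportional to the privacy budget $\epsilon$, and its authors credit uniform pricing as the source of truthfulness. This suggests that the slack is a by-product of the privacy mechanism. We therefore ask: *how small can $\gamma$ be when a uniform price must also earn nearly optimal revenue, and does privacy change the answer?*

We study the simplest market that DPDA covers. Each of $n$ requestors has one task and a value in $[0,1]$. Workers are ample and free, and every requestor who accepts the price is served. Our contributions for this market are as follows.

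- We show that the slack is forced by the uniform price. For large $n$, keeping the revenue loss at most $n/40$ requires $\gamma\ge\exp(-O(\ln^2n))$, with no privacy assumption.
- We design a two-clock uniform pricing (TCUP) scheme. For fixed $\eta>0$ and large $n$, it is $n^{-1/2}$-differentially private, loses at most $\eta n$, and has $\gamma\le\exp(-\Omega((\ln n/\ln\ln n)^2))$. For fixed $\eta\le1/40$, the best slack is thus $\exp(-(\ln n)^{2-o(1)})$, with or without privacy.
- We prove that at $\gamma=0$, the optimal worst-case loss under pure differential privacy is exactly $n/e$, for every finite privacy budget.

Section II discusses earlier work. Section III gives the model and the lower bounds. Section IV describes TCUP, Section V analyzes it, and Section VI concludes.

## II. Related Work

The closest work is by Goldberg and Hartline [2], who call single-price auctions of our kind envy-free. They proved that no exactly truthful one is constant-competitive over unbounded values. They also gave one that is truthful with probability tending to one. We treat bounded values and truthfulness in expectation, and we determine the rate at which the slack can vanish.

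McSherry and Talwar [3] introduced private, approximately truthful pricing. DPDA [1] and the call auctions of Diana et al. [4] carry it to two-sided markets. Nissim, Smorodinsky and Tennenholtz [5] obtained exactly truthful pricing for a fixed finite set of values. To our knowledge, the slack guaranteed by earlier near-optimal single-price auctions on $[0,1]$ is at best inverse polynomial in $n$, and no lower bound on its rate was known.

Other routes to exact truthfulness leave our class of auctions. Random sampling [6] uses several prices or excludes willing buyers, and Huang and Kannan [7] use individual payments. Devanur, Hartline and Yan [8] use envy-freeness as a benchmark rather than as a constraint on the mechanism.

We borrow several tools. Lemma 1 uses the binary tree noise of private continual counting [9], [10], here to generate hard instances. Theorem 2 follows Myerson's envelope argument [11], and its matching price distribution is due to Bergemann and Schlag [12]. TCUP uses the AboveThreshold algorithm [13], bid-independence [6], and the familiar fact that a bidder cannot influence a clock that has not yet reached his bid [14].

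## III. System Model and Problem Statement

### A. Problem Formulation

Requestor $i$ has one task and submits a bid $b_i\in[0,1]$. The workers can perform all tasks at cost zero. A *price rule* measurably assigns to each bid vector $b$ a distribution $\mu_b$ of a price $a\ge0$. Every requestor with $b_i\ge a$ is served and pays $a$. DPDA treats requestors in this way whenever all eligible requestors can be matched. Write

$$X_b(t)=\mu_b[0,t],\qquad U_b(t)=E(t-a)_+=\int_0^tX_b(u)\,du .$$

Requestor $i$ pays $b_iX_b(b_i)-U_b(b_i)$ in expectation. Let $PR(b)$ be the sum of these payments, and let $OPT(b)=\max_a a\,|\{i:b_i\ge a\}|$.

### B. Objectives and Assumptions

**Definition 1.** ***Differential Privacy.*** A rule is $\epsilon$-differentially private if $\mu_b\le e^\epsilon\mu_{b'}$ whenever $b$ and $b'$ differ in one bid.

**Definition 2.** ***$\gamma$-Truthfulness.*** A rule is $\gamma$-truthful if, whenever $b$ and $b'$ differ only in bid $i$,

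$$U_{b'}(b_i')\ge U_b(b_i)+X_b(b_i)(b_i'-b_i)-\gamma. \tag{1}$$

Here $b_i'$ is the true value and $b_i$ is the lie.

**Definition 3.** ***Loss.*** The loss of a rule is $\sup_b\,(OPT(b)-PR(b))/n$.

Every price rule is individually rational and budget-balanced. We assume neither symmetry nor continuity. The requirement that all willing requestors be served is essential to the lower bounds.

### C. Limits of Uniform Pricing

We show that a tight cluster of bidders cannot lose much utility when all its bids rise together. The gaps inside the cluster are drawn from the following distribution, on a logarithmic scale. In Lemmas 1 and 2, implied constants depend only on $\eta$.

**Lemma 1.** *Fix $\eta\in(0,1)$. For each $m\ge2$ there are $g_0\ge\exp(-O(\ln^2m))$ and a smooth probability density $f$, supported in $[\ln g_0,\ln(\eta/m)]^{m-1}$, such that*

$$\int\max_j\Big|\sum_{k\ge j}\partial_kf\Big|\le\eta,\qquad \int\big(|\partial_kf|+|\partial_k^2f|\big)=O(1)\quad\text{for all }k.$$

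*Proof:* Let $H=\lceil\log_2m\rceil+1$ and $\sigma=4H/\eta$. Give each dyadic subinterval of $\{1,\dots,2^{H-1}\}$ an independent variable $\xi$ with density proportional to $1/\cosh(\xi/\sigma)$. For $k<m$, let $y_k$ be the sum of the $H$ variables whose intervals contain $k$. Let $\rho$ be the density of $y$.

A suffix is a disjoint union of at most $H$ dyadic intervals, and each log-density is $1/\sigma$-Lipschitz. Hence $|\sum_{k\ge j}\partial_k\rho|\le\eta\rho/4$. Differentiating through the variable of $\{k\}$ gives $|\partial_k\rho|,|\partial_k^2\rho|\le\rho$.

Since $Ee^{\pm\xi/(2\sigma)}=\sqrt2$, some $\Lambda=O(\ln^2m)$ satisfies

$$\Pr[|y_k|>\Lambda]\le2\cdot2^{H/2}e^{-\Lambda/(2\sigma)}\le\eta/(8m).$$

Take a smooth cutoff $0\le\chi\le1$ that equals $1$ on $[-\Lambda,\Lambda]$ and vanishes outside $[-\Lambda-1,\Lambda+1]$, with $|\chi'|\le2$ and $\chi''=O(1)$. The function $\rho(y)\prod_k\chi(y_k)$ has mass at least $1/2$. For this function, the first integral in the statement is at most $\eta/4+\eta/4$ and the second is $O(1)$. Normalize and translate it. ■

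Draw $y$ from $f$ and put $g_k=e^{y_k}$. The *cluster at $\theta$* consists of the $m$ bids $b_1=\theta$ and $b_{k+1}=b_k+g_k$. It lies in $[\theta,\theta+\eta]$. Fix all other bids, and let $V(\theta)=E\,U_b(\theta)$.

**Lemma 2.** *For a $\gamma$-truthful rule, $0<s\le g_0$ and $\theta+s+\eta\le1$,*

$$V(\theta+s)\ge V(\theta)-s\eta-O(ms^2/g_0)-m\gamma .$$

*Proof:* Put $x_k(g)=X_b(b_k)$, $D_k(g)=U_b(b_{k+1})-U_b(b_k)$ and $F_k=D_k/g_k$. Then

$$0\le x_k\le F_k\le x_{k+1}\le1. \tag{2}$$

Raise the cluster's bids by $s$ one at a time, starting from the top, and call the final profile $b^+$. Just before bid $k<m$ is raised, the gap vector is $g+se_k$. Adding the $m$ instances of (1) gives

$$U_{b^+}(\theta+s)-U_b(\theta)\ge sx_m(g)+\sum_{k<m}\big[sx_k(g+se_k)-D_k(g+se_k)+D_k(g)\big]-m\gamma .$$

The density of $g$ is $P(g)=f(\ln g)/\prod_lg_l$. It satisfies $g_k\partial_kP=(\partial_kf-f)/\prod_lg_l$. By Lemma 1, both $\int|\partial_kP|$ and $\int g_k|\partial_k^2P|$ are $O(1/g_0)$. We move the shift onto $P$ and apply Taylor's formula, using $0\le D_k\le g_k$:

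$$E\,x_k(g+se_k)=E\,x_k+O(s/g_0),$$

$$E[D_k(g+se_k)-D_k(g)]=s\int F_k\,(f-\partial_kf)\,dy+O(s^2/g_0).$$

Therefore

$$V(\theta+s)-V(\theta)\ge sE\Big[x_m+\sum_{k<m}(x_k-F_k)\Big]+s\int\sum_kF_k\partial_kf\,dy-O(ms^2/g_0)-m\gamma .$$

By (2), the bracket is at least $x_1\ge0$. With $F_0=0$,

$$\sum_kF_k\partial_kf=\sum_j(F_j-F_{j-1})\sum_{k\ge j}\partial_kf .$$

The increments $F_j-F_{j-1}$ are nonnegative and sum to at most $1$. So the integral is at least $-\eta$ by Lemma 1. ■

**Theorem 1.** *There is an absolute constant $C$ such that, for all large $n$, every $\gamma$-truthful price rule with $\gamma\le\exp(-C\ln^2n)$ has loss greater than $1/40$.*

*Proof:* Let $\ell$ be the loss, $\eta=1/500$ and $m=\lfloor n/2\rfloor$. Fix the other $n-m$ bids at $1/3$. Move the cluster from $1/2$ to $1-\eta$ in equal steps $s=\Theta(g_0/m)$, small enough that the $O(\cdot)$ term in Lemma 2 is at most $s\eta$. For $C$ large, also $m\gamma\le s\eta$. Summing over the steps gives

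$$V(1-\eta)\ge V(1/2)-2\eta .$$

At $\theta=1/2$ we have $OPT/n\ge1/3$. Any price $a$ earns at most $\frac14+\eta+\frac12(\frac12-a)_+$ per requestor. Hence $V(1/2)\ge\frac16-2\ell-2\eta$.

At $\theta=1-\eta$ we have $OPT/n\ge\frac12-\eta$. Any price earns at most $\frac12-\frac14(1-a)_+$ per requestor. Hence $V(1-\eta)\le4\ell+4\eta$.

Together these give $6\ell\ge\frac16-8\eta$, so $\ell>1/40$. ■

**Theorem 2.** *Suppose a $0$-truthful price rule is $\epsilon$-differentially private for some finite $\epsilon$, or uses a fixed finite price set. Then its loss is at least $1/e$. A rule that ignores the bids has loss $1/e$.*

*Proof:* In either case, one finite measure $\nu$ dominates every $\mu_b$. Take $e^{n\epsilon}\mu_{b^0}$ for a fixed $b^0$, or counting measure on the price set.

Let $u(\theta)$ and $x(\theta)$ be $U_b(\theta)$ and $X_b(\theta)$ when all bids equal $\theta$. Raise the bids to $\theta+s$ one at a time. By (1), each move lowers $U_b(\theta+s)$ by at most $s\,\nu(\theta,\theta+s]$. Thus

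$$u(\theta+s)\ge u(\theta)+sx(\theta)-ns\,\nu(\theta,\theta+s].$$

Suppose the loss is at most $\ell\in(0,1)$. Then $\theta x(\theta)-u(\theta)\ge\theta-\ell$, so

$$\frac{u(\theta+s)}{\theta+s}-\frac{u(\theta)}\theta\ge\frac{s(\theta-\ell)}{\theta(\theta+s)}-\frac{ns\,\nu(\theta,\theta+s]}\theta .$$

Sum from $\theta=\ell$ to $1$ and let $s\to0$. This gives $u(1)\ge\ln(1/\ell)-1+\ell$. The loss bound at $\theta=1$ gives $u(1)\le\ell$. Hence $\ell\ge1/e$.

A price with density $1/a$ on $[1/e,1]$ collects $(b_i-1/e)_+$ from bid $b_i$ [12]. Since $OPT\le\sum_ib_i$, its loss is at most $1/e$. ■

## IV. TCUP Scheme Design

TCUP first places private *markers* near quantiles of the bids. From them it builds a convex utility curve, whose slope serves as the distribution function of the price. At any value $v$, the curve reads only markers that a bidder at $v$ cannot move.

Fix $\eta\in(0,1/2)$. Let $q\in(0,1/2]$ be a constant depending on $\eta$, chosen in Lemma 5. Put $K=\lceil1/\eta\rceil$, $T=\lceil1/q\rceil$, and

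$$\beta=\frac{C_0\ln\ln n}{\ln n},\qquad L=\beta^{-2},\qquad \kappa=\frac{\beta q^2}{100},\qquad h^*=\Big\lceil\frac{600\ln(e/q)}\kappa\Big\rceil,$$

$$m=\Big\lceil\frac{8(L+1)h^*}q\Big\rceil,\qquad B=m^2+m+1,\qquad \delta=\frac2m,\qquad \tau=\delta(L+1).$$

Throughout, $n$ is sufficiently large in terms of $\eta$. In particular, $\beta\le1/2$. Note that $m\ge8L$ and $3\tau h^*\le q$.

Let $d_0=3$ and $d_h=B(d_{h-1}+2)+5$. The scheme uses $d=2KTd_{h^*}$ markers. Since $d_h\le3(2B)^h$, we have $\ln d=O_\eta(\beta^{-1}\ln(1/\beta))$. We fix $C_0=C_0(\eta)$ so that $d\le n^{1/8}$. Finally, set

$$M=\Big\lfloor\frac{e^L}{2(d+1)}\Big\rfloor,\qquad\omega=\frac1M,\qquad s=\frac\omega{d+1},\qquad\Delta=\frac n{d+1},\qquad\epsilon=n^{-1/2}.$$

Then $2/s\le e^L$.

### A. Marker Determination

For $0\le c\le M$, *cell* $c$ is the interval $[c\omega,(c+1)\omega)$. Let $N_c$ be the number of bids in cells up to $c$, with $N_{-1}=0$. Each index $j\le d$ has a fixed type, *ascending* ($\uparrow$) or *descending* ($\downarrow$), specified below.

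For each $j$, draw one Laplace variable of scale $2d/\epsilon$. Add to it a fresh Laplace variable of scale $4d/\epsilon$ for each cell $c$, and call the sum $\xi_{j,c}$. Define

- for ascending $j$: $c_j=\min\{c:N_c+\xi_{j,c}\ge j\Delta\}$;
- for descending $j$: $c_j=\max\{c:N_{c-1}+\xi_{j,c}\le j\Delta\}$.

If some $c_j$ is undefined, or if $c_1\le\dots\le c_d$ fails, the platform announces the price $2$ and sells nothing. Otherwise marker $j$ is $z_j=c_j\omega+js$, which lies in cell $c_j$.

Call $z\in[0,2]^d$ *admissible* if $z_{j+1}-z_j\ge s$ for all $j$. The markers above are admissible.

**Definition 4.** A function $F(v;z)$ on admissible $z$ is *screened* if $F(v;z)=F(v;z')$ whenever each $j$ satisfies one of the following:

- $z_j=z_j'$;
- $j$ is ascending and $z_j,z_j'>v$;
- $j$ is descending and $z_j,z_j'<v$.

We usually omit $z$ from the notation.

### B. Trackers

The curve must depend on where the markers lie while remaining convex and screened. We achieve this with screened convex functions that are nearly constant in $v$, and whose value locates a block of markers. For $w\in[s,2]$ and $h\le h^*$, let

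$$\sigma_h(w)=q+3\tau h+E_h(w),\qquad E_h(w)=(1-\kappa/600)^h\,(w/s)^{\beta^2}.$$

Then $E_h\le e$, $q\le\sigma_h\le4$ and $\sigma_{h^*}\le3q$.

**Definition 5.** Consider a block of $d_h$ consecutive markers, with first two $\ell^-,\ell$ and last $r^+$. Its *width* is $w=r^+-\ell$. A *depth-$h$ tracker* is a screened function $A$ of $v\in\mathbb R$ and these markers that is

- convex in $v$;
- constant on $(-\infty,\ell^-]$, with value in $[\ell^-,r^+]$;
- affine on $[r^+,\infty)$, with slope $\sigma_h(w)$.

At depth $0$, use markers $\ell^-\!\downarrow,\ \ell\!\uparrow,\ r^+\!\uparrow$ and the function

$$A(v)=\max(v,\ell^-)+(\sigma_0(w)-1)(v-r^+)_+ .$$

At depth $h\ge1$, arrange the markers as

$$\ell^-\!\downarrow,\ \ell\!\uparrow,\ o_0\!\uparrow,\ [\text{block }1],\ t_1\!\downarrow,\ o_1\!\uparrow,\ \dots,\ [\text{block }B],\ t_B\!\downarrow,\ o_B\!\uparrow,\ r\!\downarrow,\ r^+\!\uparrow .$$

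Block $i$ carries a depth-$(h-1)$ tracker $A_i$. Pair each $i\le m^2$ with $j=i+m+1$, and put

$$S_i=o_{j-1}-o_i,\qquad W_i=o_j-o_{i-1},\qquad H_i(v)=\tfrac12\big[(v-o_i)_+^2-(v-o_{j-1})_+^2\big].$$

For $R\ge W_i$ and $v\le o_j$, define

$$P_i(v,R)=\frac{A_i(v)+A_j(v)}2+\frac{|A_j(v)-A_i(v)|^{1+\beta}}{20R^\beta}-\frac{\kappa H_i(v)}{R^\beta\,(\max(v,t_j)-o_{i-1})^{1-\beta}} . \tag{3}$$

The second term creates curvature between the two blocks. The third spends that curvature to lower the final slope. For $v\ge o_j$, continue $P_i(\cdot,R)$ affinely with slope $\sigma_{h-1}(W_i)-J_i(R)$, where

$$J_i(R)=\tfrac\kappa2\,(S_i/W_i)^2\,(W_i/R)^\beta .$$

With $R(v)=\max(v,r)-\min(v,\ell)$, define on $[\ell^-,r^+]$

$$A(v)=\frac{1-\tau}{m^2}\sum_{i=1}^{m^2}P_i(v,R(v))+\tau v+\delta R(v)\ln\frac{R(v)}s . \tag{4}$$

Continue $A$ with slope $0$ on the left and slope $\sigma_h(w)$ on the right.

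A *mirrored tracker* is $A(2-v;\bar z)-2$. Here $\bar z$ lists the numbers $2-z_j$ of its block in reverse order, and the two marker types are exchanged.

### C. Pricing

Split the $d$ markers into $K$ equal consecutive groups. Each group consists of $T$ consecutive pairs of blocks. One block of each pair carries a depth-$h^*$ tracker, and the other carries a mirrored one. Let $\alpha_k(v)$ and $\bar\alpha_k(v)$ be the averages of the trackers and of the mirrored trackers in group $k$.

Fix a smooth convex $\psi$ with $\psi=0$ on $(-\infty,-3\eta]$ and $\psi'=1$ on $[-2\eta,\infty)$. For $y\in\mathbb R^K$, let the probabilities $\pi_k(y)$ be proportional to $\exp(K^2y_k(1-k/K))$, and put

$$U_0(v,y)=\sum_k\pi_k(y)\,[\psi(v-y_k)-\psi(-y_k)].$$

With constants $C_1,C_2,C_3$ from Lemma 5, define on $[0,2]$

$$\Phi(v)=U_0(v,\alpha(v))+C_1\sum_k\big(\alpha_k(v)+\bar\alpha_k(v)\big)+C_2qv^2,\qquad U(v)=\frac{(\Phi(v)-C_3q)_+}{1+C_3q}. \tag{5}$$

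Choose one point $v_c$ in each cell. If cell $c$ contains markers and the lowest of them, $z_j$, is descending, let $v_c=z_j+s/2$. Otherwise let $v_c=c\omega$.

The platform draws the price from $\{0,\omega,\dots,1,2\}$ according to

$$\Pr[a\le c\omega]=U'(v_c),\qquad 0\le c\le M, \tag{6}$$

where $U'$ is the right derivative.

## V. Analysis

We first show that (6) defines a distribution. We then prove privacy, truthfulness and the revenue bound.

**Lemma 3.** *If $A_i$ and $A_j$ are depth-$(h-1)$ trackers, then $P_i(\cdot,R)$ is convex for each fixed $R\ge W_i$.*

*Proof:* Let $Y(v)$ be the sum of the first two terms of (3). Tracker slopes are at most $4$. So for $v\le o_j$, both $A_i(v)$ and $A_j(v)$ lie in $[o_{i-1},o_{i-1}+5W_i]$.

On this square, $Y$ is a convex function of $(A_i,A_j)$. Its two partial derivatives sum to $1$, and they are nonnegative because $(1+\beta)5^\beta/20<1/2$. Hence $Y$ is convex in $v$, lies between $A_i$ and $A_j$, and has slope at most $\sigma_{h-1}(W_i)$.

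*The range $v\le t_j$.* Put $W^\circ=t_j-o_{i-1}$, so that $|A_j-A_i|\le5W^\circ$ here. The subtracted term of (3) is continuously differentiable. It is affine on either side of $[o_i,o_{j-1}]$, and inside this interval its second derivative is $\kappa(W^\circ)^{\beta-1}R^{-\beta}$.

On that interval, $A_j$ is constant and $A_i$ is affine with slope at least $q$. So $Y'$ is absolutely continuous there, and almost everywhere

$$Y''\ge\tfrac1{20}\,q^2\beta\,(5W^\circ)^{\beta-1}R^{-\beta}\ge\kappa\,(W^\circ)^{\beta-1}R^{-\beta}.$$

Thus $P_i$ is convex up to $t_j$.

*The range $t_j\le v\le o_j$.* Put $x=v-o_{i-1}$ and $x_0=(o_i+o_{j-1})/2-o_{i-1}$, so that $S_i/2\le x_0\le x$. The subtracted term is $\kappa R^{-\beta}S_i\varphi(x)$, where $\varphi(x)=x^\beta-x_0x^{\beta-1}$. This function is concave, and

$$x_0x^{\beta-2}\le\varphi'(x)\le x^{\beta-1}.$$

So $P_i$ is convex on this range. The upper bound shows that its slope does not drop at $t_j$. The lower bound shows that its left slope at $o_j$ is at most $\sigma_{h-1}(W_i)-J_i(R)$, the slope of the continuation. ■

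**Lemma 4.** *For every $h\le h^*$, the function $A$ of Section IV-B is a depth-$h$ tracker.*

*Proof:* The case $h=0$ holds because $\sigma_0\ge1$. We proceed by induction.

*Screening.* Formula (3) reads $o_{i-1}$, $o_i$ and $o_{j-1}$ only after $v$ has passed them. It reads $t_j$ only through $\max(v,t_j)$. Apart from $R$, its continuation reads only ascending markers up to $o_j$. Since $R(v)$ is screened, so is (4). The value $A(\ell^-)$ depends only on descending markers, while $A(r^+)$ and $w$ depend only on ascending ones. So both continuations of $A$ are screened too.

*Convexity.* Each interval $[o_{k-1},o_k]$ contributes to at most $m+2$ of the numbers $W_i$. Hence, for $R=R(v)$,

$$\operatorname{avg}_iW_i/R\le\delta,\qquad \delta\le\delta\,(1+\ln(R/s))\le\tau. \tag{7}$$

On $[\ell,r]$, $R$ is constant. So $A$ is convex there by Lemma 3, and its initial slope is $\tau$.

On $[\ell^-,\ell]$ we have $R=r-v$. Each $P_i$ is a constant plus $Z_iR^{-\beta}$, with $0\le Z_i\le W_i^{1+\beta}$. So $A$ is convex there, and by (7) its slope lies in $[0,\tau]$.

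On $[r,r^+]$ we have $R=v-\ell$ and

$$P_i=\text{const}+\sigma_{h-1}(W_i)\,v+Z_i'R^{-\beta}-J_i(R)(v-o_j),\qquad|Z_i'|\le W_i^{1+\beta}.$$

By (7), the function $(1-\tau)\operatorname{avg}_iZ_i'R^{-\beta}$ has first derivative at most $\delta$ and second derivative at most $\delta/R$ in absolute value. Its sum with $\delta R\ln(R/s)$ is therefore convex and nondecreasing, with slope at most $2\tau$.

The term $J_i(R)(v-o_j)$ is a positive multiple of $R^{1-\beta}-(o_j-\ell)R^{-\beta}$. It is thus concave, and its derivative lies in $[J_i(R)/2,J_i(R)]$. So $A$ is convex on $[r,r^+]$, and its slope does not drop at $r$. Its left slope at $r^+$ is at most

$$\operatorname{avg}_i\big[\sigma_{h-1}(W_i)-J_i(w)/2\big]+3\tau. \tag{8}$$

*The final slope.* We must show that (8) is at most $\sigma_h(w)$. Let $g_k=o_k-o_{k-1}$, and call pair $i$ *separated* if $g_i\le S_i$ and $g_j\le S_i$.

Among any $m$ consecutive indices $i$, consider those with $g_i>S_i$. Each such $g_i$ exceeds the sum of the later ones, so there are at most $1+\log_2(2/s)\le2L$ of them. The same count applies to $g_j>S_i$. Hence at most $4Lm\le m^2/2$ pairs are not separated.

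Write $E=E_{h-1}(w)\le e$. Every pair has $E_{h-1}(W_i)\le E$. For a separated pair there are two cases.

- If $W_i\le we^{-1/\beta}$, then $E_{h-1}(W_i)\le e^{-\beta}E\le(1-\kappa/300)E$.
- Otherwise $(W_i/w)^\beta\ge1/e$ and $S_i/W_i\ge1/3$. So $J_i(w)/2\ge\kappa/(36e)\ge\kappa E/300$.

Thus (8) is at most $q+3\tau h+(1-\kappa/600)E=\sigma_h(w)$.

*The constant value.* At $v=\ell^-$, each $P_i$ lies in $[\ell^-,r]$, and the last term of (4) lies in $[0,\tau(r-\ell^-)]$. Hence $A(\ell^-)\in[\ell^-,r]$. ■

Put $y_k=\alpha_k(0)$. This number lies between the first and last markers of group $k$.

**Lemma 5.** *There are $C_1,C_2,C_3$ and $q$, depending only on $\eta$, for which $U$ is screened and convex, has $U(0)=0$ and slopes in $[0,1]$, and satisfies*

$$U_0(v,y)-\eta^2\le U(v)\le U_0(v,y)\qquad(0\le v\le2).$$

*Proof:* By Lemma 4, the functions $\alpha_k$ and $\bar\alpha_k$ are screened, convex and $3q$-Lipschitz. Hence $U$ is screened.

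A tracker's constant value is a point of its block, and a mirrored tracker's is minus such a point. The $T$ pairs of a group occupy disjoint subintervals of $[0,2]$. So on $[0,2]$,

$$|\alpha_k-y_k|\le6q,\qquad|\alpha_k+\bar\alpha_k|\le12q+2/T\le14q. \tag{9}$$

Let $C_1$ bound the first and second partial derivatives of $U_0$ on $[0,2]\times[0,5]^K$. Write (5) as $\Phi(v)=G(v,\alpha(v),\bar\alpha(v))$. Then $G$ is nondecreasing in each $\alpha_k$ and $\bar\alpha_k$.

Take $C_2=8K^2C_1$. Since $\partial_v^2U_0\ge0$, the function $G$ is convex along every direction $(1,u,\bar u)$ with $\|u\|_\infty\le3q$. Every chord of the curve $(v,\alpha(v),\bar\alpha(v))$ has such a direction. Therefore

$$\Phi(v')\ge\Phi(v)+\nabla G\cdot\big(v'-v,\ \alpha(v')-\alpha(v),\ \bar\alpha(v')-\bar\alpha(v)\big),$$

with the gradient taken at the point of the curve over $v$. Bounding $\alpha_k$ and $\bar\alpha_k$ below by their supporting lines gives a supporting line for $\Phi$ at $v$. So $\Phi$ is convex.

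By (9) and $0\le\partial_vU_0\le1$, some $C_3$ independent of $q$ gives $|\Phi-U_0(\cdot,y)|\le C_3q$ and $\Phi'\le1+C_3q$. We also have $U_0(0,y)=0$ and $0\le U_0\le2$. Hence $U$ is convex and nonnegative, vanishes at $0$, has slope at most $1$, and satisfies $U_0-4C_3q\le U\le U_0$. Take $q\le\eta^2/(4C_3)$. ■

**Theorem 3.** *TCUP is $n^{-1/2}$-differentially private.*

*Proof:* AboveThreshold [13, Theorem 3.23] takes queries of sensitivity $1$. It adds Laplace noise of scale $2/\epsilon'$ to a threshold and of scale $4/\epsilon'$ to each query, and it reports the first query to reach the threshold. It is $\epsilon'$-differentially private.

Each $c_j$ is one such run with $\epsilon'=\epsilon/d$. For descending $j$, scan downward and negate the counts. By composition, $(c_1,\dots,c_d)$ is $\epsilon$-differentially private. The price depends on the bids only through this vector. ■

Call the noise *good* if $|\xi_{j,c}|\le\Delta/4$ for all $j$ and $c$. This event does not depend on the bids. Since $\epsilon\Delta/d\ge n^{1/4}/2$, it fails with probability at most

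$$d(M+2)\,e^{-\epsilon\Delta/(32d)}\le\omega .$$

With good noise, every $c_j$ exists and satisfies

$$N_{c_j-1}\le(j+\tfrac14)\Delta,\qquad N_{c_j}\ge(j-\tfrac14)\Delta. \tag{10}$$

Since $\Delta\ge8$, these inequalities force $c_1\le\dots\le c_d$, even if each is weakened by $1$.

**Lemma 6.** *Fix good noise and all bids except $b_i$. There is an admissible $\hat z$, independent of $b_i$, with the following property. If $b_i$ lies in cell $c$, then $U(\cdot;z)=U(\cdot;\hat z)$ near $v_c$.*

*Proof:* Compute $\hat c_j$ with $b_i$ replaced by $1$ if $j$ is ascending, and by $0$ if $j$ is descending. Put $\hat z_j=\hat c_j\omega+js$. Each count changes by at most $1$, so $\hat z$ is admissible.

Let $j$ be ascending. The replacement preserves $N_{c'}$ for $c'<c$ and increases no count. Hence $\hat c_j\ge c_j$, with equality if $c_j<c$. If $c_j\ge c$, the choice of $v_c$ gives $\hat z_j\ge z_j>v_c$.

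Let $j$ be descending. In the same way $\hat c_j\le c_j$, with equality if $c_j>c$. If $c_j<c$, or if $z_j$ is the lowest marker in cell $c$, then $\hat z_j\le z_j<v_c$.

The remaining case is a descending $j$ with $c_{j-1}=c_j=c$. Applying (10) to $j-1$ gives $N_{c-1}+1+\xi_{j,c}\le j\Delta$. Hence $\hat c_j=c$.

Every index therefore meets Definition 4 at all $v$ near $v_c$. The claim follows because $U$ is screened. ■

Given good noise, let $X$ be the distribution function of the price, and let $\tilde U(t)=\int_0^tX$. By (6), and with $U'=0$ on negative arguments, for $t\in[0,1]$ we have

$$U'(t-\omega)\le X(t)\le U'(t+\omega),\qquad|\tilde U(t)-U(t)|\le\omega. \tag{11}$$

**Theorem 4.** *TCUP is $\gamma$-truthful with $\gamma=6\omega\le\exp(-\Omega_\eta((\ln n/\ln\ln n)^2))$.*

*Proof:* Fix good noise and the other bids, and let $\hat U=U(\cdot;\hat z)$. A requestor with value $v$ who bids $t$ in cell $c$ has expected utility $\tilde U(t)+U'(v_c)(v-t)$. By (11) and Lemma 6, this is within $2\omega$ of

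$$\hat U(v_c)+\hat U'(v_c)(v-v_c).$$

By convexity, the latter expression is at most $\hat U(v)$. When $t=v$, it is at least $\hat U(v)-\omega$. Since $\hat U$ does not depend on $t$, a lie gains at most $5\omega$. Noise that is not good adds at most $\omega$.

Finally, $\omega=O(de^{-L})$, where $d\le n^{1/8}$ and $L=(\ln n/(C_0\ln\ln n))^2$. ■

**Theorem 5.** *The loss of TCUP is $O(\eta)$, with an absolute implied constant.*

*Proof:* Noise that is not good costs at most $\omega\le\eta/2$, so fix good noise. For $t\ge2\eta$, (11) and Lemma 5 give

$$X(t)\ge\frac{U(t-\omega)-U(t-\omega-\eta)}\eta\ge\sum_k\pi_k(y)\,\mathbf 1[t\ge y_k-\omega]-\eta,$$

$$\tilde U(t)\le\sum_k\pi_k(y)\,(t-y_k)_++3\eta+\omega .$$

So a bid $t$ pays in expectation at least

$$\sum_k\pi_k(y)\,y_k\,\mathbf 1[t\ge y_k-\omega]-5\eta .$$

This bound also holds for $t<2\eta$, where it is negative.

Applying (10) to the last and first markers of group $k$ gives

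$$|\{i:b_i\ge y_k-\omega\}|\ge n\Big(1-\frac{k+1}K\Big),\qquad|\{i:b_i\ge y_k+\omega\}|\le n\Big(1-\frac{k-2}K\Big).$$

Let $\rho_k=y_k(1-k/K)$. By the first count, the revenue per requestor is at least

$$\sum_k\pi_k(y)\rho_k-O(\eta)\ge\max_k\rho_k-\frac{\ln K}{K^2}-O(\eta).$$

Now take any price $a\le1$, and let $k$ be the least index with $a<y_k+\omega$. By the second count, $a$ serves at most a fraction $1-(k-3)/K$ of the requestors. If there is no such $k$, it serves at most a fraction $2/K$. Hence $OPT/n\le\max_k\rho_k+O(\eta)$. ■

Rescaling $\eta$ and combining Theorems 1, 3, 4 and 5 gives our answer.

**Corollary 1.** *Fix $0<\eta\le1/40$. Let $\gamma^*$ be the infimum of $\gamma$ over $\gamma$-truthful, $\epsilon$-differentially private price rules with loss at most $\eta$. There are $C,c_\eta>0$ such that, for all large $n$ and all $\epsilon\ge n^{-1/2}$,*

$$\exp(-C\ln^2n)\le\gamma^*\le\exp\big(-c_\eta(\ln n/\ln\ln n)^2\big).$$

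*The same bounds hold with no privacy requirement.*

## VI. Conclusion

With ample workers, a uniform price that serves every willing requestor and earns nearly optimal revenue cannot be exactly truthful. Its slack can nevertheless be smaller than every inverse polynomial. For a fixed small loss, the best slack is $\exp(-(\ln n)^{2-o(1)})$, and differential privacy does not change this rate.

Our two bounds on $\ln(1/\gamma^*)$ differ by a factor of order $(\ln\ln n)^2$. TCUP has large constants and quasi-polynomially many prices, so it establishes an asymptotic limit and is not meant for deployment. Extending it to scarce workers with private costs remains open.

## References

[1] W. Jin, M. Li, L. Guo, and L. Yang, "DPDA: A differentially private double auction scheme for mobile crowd sensing," in *Proceedings of the IEEE CNS*, 2018.

[2] A. V. Goldberg and J. D. Hartline, "Envy-free auctions for digital goods," in *Proceedings of the ACM EC*, 2003.

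[3] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proceedings of the IEEE FOCS*, 2007.

[4] E. Diana, H. Elzayn, M. Kearns, A. Roth, S. Sharifi-Malvajerdi, and J. Ziani, "Differentially private call auctions and market impact," arXiv:2002.05699, 2020.

[5] K. Nissim, R. Smorodinsky, and M. Tennenholtz, "Approximately optimal mechanism design via differential privacy," arXiv:1004.2888, 2010.

[6] A. V. Goldberg, J. D. Hartline, A. R. Karlin, M. Saks, and A. Wright, "Competitive auctions," *Games and Economic Behavior*, vol. 55, 2006.

[7] Z. Huang and S. Kannan, "The exponential mechanism for social welfare: Private, truthful, and nearly optimal," in *Proceedings of the IEEE FOCS*, 2012.

[8] N. R. Devanur, J. D. Hartline, and Q. Yan, "Envy freedom and prior-free mechanism design," arXiv:1212.3741, 2012.

[9] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *Proceedings of the ACM STOC*, 2010.

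[10] T.-H. H. Chan, E. Shi, and D. Song, "Private and continual release of statistics," *ACM Transactions on Information and System Security*, vol. 14, 2011.

[11] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, vol. 6, 1981.

[12] D. Bergemann and K. H. Schlag, "Pricing without priors," *Journal of the European Economic Association*, vol. 6, 2008.

[13] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, vol. 9, 2014.

[14] P. Milgrom and I. Segal, "Clock auctions and radio spectrum reallocation," *Journal of Political Economy*, vol. 128, 2020.
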